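# Averaging Does Not Favor the Participants: Distribution-Free Generalization for Non-Participating Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated model is trained by some clients and used by many others. We study the gap between the two groups when the server takes one weighted average of $M$ local models in $\mathbb R^d$. Local training, local weights and the client population are arbitrary, and each client accepts an arbitrary convex set of models. We prove that the acceptance probabilities of a participating and a non-participating client differ by at most
$$C\log^{3/2}(ed)\Big[(d/M)^{1/2}+(d^{5/4}/M)^{2/3}\Big].$$
No moment, Lipschitz, similarity or VC assumption is used, and no noise is added. For $M\ge d^2$ the bound is optimal up to the logarithmic factor. Without convexity, or with one norm clipping after the average, the gap can approach one. The proof rests on a new Littlewood–Offord inequality in which every summand is tested by its own convex set.

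## I. Introduction

Federated learning (FL) builds one model from data held by many clients [2]. Most clients who later use the model take no part in training it. Wu, Xu, Zeng, Wang and Liu [1] ask how well these clients are served, and propose weighting each local model by the exponential of its client's label entropy. Their bounds involve only the participating data sources, and they contain an entropy term that grows with the number of participants. This leaves a basic question unanswered even for one aggregation step: **does an average of local models serve a non-participant as well as a participant, however different the clients are?**

**Motivation.** The usual tools do not reach this generality. An exact average can encode the identity of every participant, which defeats information-theoretic arguments. Convex requirements have infinite VC dimension already in the plane, which defeats uniform convergence. Local models may have no moments and losses may be discontinuous, so normal approximation and Lipschitz stability do not apply. We show that the answer is nevertheless yes: the average may reveal who took part, but a convex test cannot read this information.

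**Contributions.**

- We bound the participation gap of every locally weighted average, uniformly over all populations and all convex acceptance sets (Theorem 1). This covers the entropy weights of [1]. We know of no earlier bound of this kind that tends to zero, even for $d=2$.
- We prove the underlying stability theorem for clients that are independent but not identically distributed (Theorem 2). It follows from an inequality for arbitrary sums of signed vectors (Theorem 3).
- We show that the rate $\sqrt{d/M}$ cannot be improved, and that both the convexity of the tests and the form of the aggregation are needed (Theorem 4).

## II. Related Work

Yuan et al. [3] introduced the participation gap. Hu, Li and Liu [4] bound it through the complexity of the loss class, and Dwork, Hu and Shao [5] obtain per-client guarantees through a shattering dimension. These complexity measures can be infinite in our setting. Indeed, Feldman [6] showed that empirical risk minimization can fail for bounded convex losses in dimension two.

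The standard analysis of one-shot averaging [7] assumes smoothness and moment bounds. Stability arguments [8] typically need a Lipschitz loss. The scenario approach [9] allows arbitrary convex sets, but it concerns the solution of a program built from those sets.

The gap is also the advantage of a membership test. The scale $\sqrt{d/M}$ is familiar from such tests for product distributions [10], [11]. For general distributions, the closest tool is Bentkus's normal approximation on convex sets [12]. For isotropic summands $X$ its error bound has order $d^{1/4}\mathbb E|X|^3/\sqrt M$. This is at best $d^{7/4}/\sqrt M$, and it is not uniform over distributions. Our bound needs no moments and becomes nontrivial near $M=d^{5/4}$ instead of $M=d^{7/2}$.

Kane [13] bounded the total influence of one intersection of halfspaces, and O'Donnell, Servedio and Tan [14] proved a related Littlewood–Offord inequality for polytopes. Those results use one set for all coordinates. The participation gap requires a different set for each coordinate.

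Several steps of our proof adapt earlier ideas. Lemma 1 is a two-matrix form of the reweighting of Cohen et al. [15]. Lemma 2 is a chaining estimate in the style of [16]. Lemma 3 uses monotonicity as in [13] and in the Stein approach of Chen and Fang [17]. The main new ingredient is the jump operator of Lemma 4.

## III. Theoretical Framework

All proofs are in the appendix. The letters $C,c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

### A. Preliminaries

A client is a random element $Z$ that records its data distribution, its local sample and its private randomness. Models lie in a convex set $W\subseteq\mathbb R^d$. Each client has a local model $u(Z)\in W$, a weight $a(Z)>0$, and a set $K(Z)\subseteq W$ of models that it accepts. All maps and events are assumed measurable.

**Definition 1 (Locally weighted average).** Participants $Z_1,\dots,Z_M$ produce the global model
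$$\hat w=\frac{\sum_i a(Z_i)u(Z_i)}{\sum_i a(Z_i)}.$$

**Definition 2 (Participation gap).** Let $Z_0,Z_1,\dots,Z_M$ be i.i.d., where $Z_0$ does not participate. Put $p(w)=\mathbb P(w\in K(Z_0))$. The participation gap is
$$\mathrm{Gap}=\frac1M\sum_{i=1}^M\mathbf 1\{\hat w\in K(Z_i)\}-p(\hat w).$$

**Assumption 1 (Convex acceptance).** Every set $K(z)$ is convex.

For example, $K(z)$ may be a sublevel set of a convex local loss, or the set of linear classifiers that are correct on all of the client's data. Throughout, write
$$\Lambda=\log(ed),\qquad \varepsilon_{d,M}=\Lambda^{3/2}\Big[(d/M)^{1/2}+(d^{5/4}/M)^{2/3}\Big].$$

### B. Federated Generalization

**Theorem 1 (Distribution-free participation gap).** Under Assumption 1,
$$|\mathbb E\,\mathrm{Gap}|\le C\varepsilon_{d,M}\qquad\text{and}\qquad \mathbb E\,\mathrm{Gap}^2\le C\varepsilon_{d,M}.$$

*Remark 1.* The first bound compares the acceptance probabilities of a participant and a non-participant. The second shows that the acceptance rate observed in a single run estimates the rate among non-participants. For $M\ge d^2$ we have $\varepsilon_{d,M}\le2\Lambda^{3/2}\sqrt{d/M}$.

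**Corollary 1 (Loss distributions).** Let $F(\cdot,z)$ be any loss with convex sublevel sets. Then
$$\sup_t\big|\mathbb P(F(\hat w,Z_1)\le t)-\mathbb P(F(\hat w,Z_0)\le t)\big|\le C\varepsilon_{d,M}.$$
If $0\le F\le B$, the two expected losses differ by at most $CB\varepsilon_{d,M}$.

These results come from a stability property that does not need identically distributed clients.

**Theorem 2 (Stability of averaging).** Let $Z_1,\dots,Z_M$ be independent. Let $\hat w^{(i)}$ be the global model after $Z_i$ is replaced by an independent copy. Under Assumption 1,
$$\frac1M\sum_{i=1}^M\mathbb P\big(\mathbf 1\{\hat w\in K(Z_i)\}\ne\mathbf 1\{\hat w^{(i)}\in K(Z_i)\}\big)\le C\varepsilon_{d,M}.$$

Symmetrization reduces Theorem 2 to the following inequality.

**Theorem 3 (Convex shift inequality).** Let $v_1,\dots,v_M\in\mathbb R^d$ be arbitrary, and let $S=\sum_j\sigma_jv_j$ with independent uniform signs $\sigma_j$. Put
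$$\beta_i=\sup_{K\text{ convex}}\mathbb P(S\in K,\ S+2v_i\notin K).$$
Then $\frac1M\sum_i\beta_i\le C\varepsilon_{d,M}$.

*Remark 2.* Suppose that all $v_j\ne0$ and that $A$ is a set in convex position. For $x\in A$, at least one of $x\pm2v_i$ lies outside $\operatorname{conv}A$. Hence $\mathbb P(S\in A)\le2\min_i\beta_i\le C\varepsilon_{d,M}$. For fixed $d$, the order $M^{-1/2}$ was conjectured by Fox, Kwan and Spink [18] and proved by Grebennikov and Kwan [19]. Theorem 3 contains that bound, with explicit dependence on $d$.

**Theorem 4 (Limits).** Let $M\ge2$ and take equal weights.

1. For every $d$, some population with halfspaces as acceptance sets has $\mathbb E\,\mathrm{Gap}\ge c\min\{1,\sqrt{d/M}\}$.
2. Without Assumption 1, $\mathbb E\,\mathrm{Gap}\ge1-1/M$ is possible for $d=1$.
3. If the server projects $\hat w$ onto the unit disc, an expected gap of at least $1-1/M$ is possible for $d=2$, even under Assumption 1.

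*Remark 3.* The upper and lower bounds on $|\mathbb E\,\mathrm{Gap}|$ match up to $\Lambda^{3/2}$ when $M\ge d^2$. They do not match for $d\ll M\ll d^2$. We do not know whether the second term of $\varepsilon_{d,M}$ is necessary.

## IV. Methods

The theorems identify which design choices preserve the guarantee.

**Local training and weighting.** A client may run any algorithm and compute any positive weight from its own data. This includes sample-size weights and the weights $\exp(\hat H_i)$ of [1]. The expected gap is at most $\epsilon$ in absolute value once
$$M\ge C\big(\Lambda^3d\,\epsilon^{-2}+\Lambda^{9/4}d^{5/4}\epsilon^{-3/2}\big).$$

**Evaluation.** After aggregation, each participant reports whether it accepts $\hat w$. By Theorem 1, the mean of these bits estimates $p(\hat w)$, so no clients need to be held out.

**Post-processing.** The server may apply any affine map chosen independently of the clients, because preimages of convex sets are convex. Clipping local models before averaging is also allowed. Clipping after averaging is not, by Theorem 4. Since the clients could perform that clipping in a second round, the guarantee cannot extend to arbitrary multi-round protocols. The gradient-based selection rules of [1] compare clients with one another and are outside Definition 1.

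## V. Conclusion

One weighted average treats participants and non-participants almost alike under every convex test, whatever the population and the local algorithms. For $M\ge d^2$, the worst-case expected gap is $\sqrt{d/M}$ up to a factor polylogarithmic in $d$. It remains open whether this rate holds for all $M\ge d$.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

Let $\bar\varepsilon$ be the right side of Theorem 2. For i.i.d. clients, each summand there is at most $\bar\varepsilon$ by symmetry. The pair $(\hat w^{(1)},Z_1)$ has the same law as $(\hat w,Z_0)$, which gives the first bound.

For the second bound we use the classical variance argument for stable algorithms [8]. Theorem 2 also applies when $K(\cdot)$ is constant. By conditioning, replacing one client therefore changes membership in any independent random convex set with probability at most $\bar\varepsilon$.

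Put $f_i(w)=\mathbf 1\{w\in K(Z_i)\}-p(w)$, and let $\tilde w$ be the model with both $Z_1$ and $Z_2$ replaced. For $i\in\{1,2\}$, replace $Z_i$ first and then the other client. Each replacement changes the indicator, and also $p$, by at most $\bar\varepsilon$ in mean absolute value. Thus $\mathbb E|f_i(\hat w)-f_i(\tilde w)|\le4\bar\varepsilon$.

Since $|f_i|\le1$ and $\mathbb E[f_1(\tilde w)f_2(\tilde w)]=0$, we get $\mathbb E[f_1(\hat w)f_2(\hat w)]\le8\bar\varepsilon$. Hence $\mathbb E\,\mathrm{Gap}^2\le1/M+8\bar\varepsilon\le C\varepsilon_{d,M}$.

For the corollary, take $K(z)=\{w:F(w,z)\le t\}$. The statement on expected losses follows by integrating over $t\in[0,B]$. ∎

### B. Proof of Theorem 2

Put $X(z)=(a(z)u(z),a(z))\in\mathbb R^{d+1}$. Then $\hat w\in K$ exactly when $\sum_jX(Z_j)$ lies in the convex cone $\{(\alpha w,\alpha):\alpha>0,\ w\in K\}$.

Draw independent copies $Z_j^+,Z_j^-$ of each client, together with independent uniform signs $\sigma_j$. Use $Z_j^{\sigma_j}$ as the participant and $Z_j^{-\sigma_j}$ as its replacement. Conditionally on all the copies, $\sum_jX(Z_j)$ is a fixed translate of $S=\sum_j\sigma_jv_j$, where $v_j=(X(Z_j^+)-X(Z_j^-))/2$. Replacing client $i$ changes $S$ to $S^i=S-2\sigma_iv_i$.

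The pair $(S,S^i)$ is exchangeable and $S$ is symmetric. So for each fixed convex set $K'$,
$$\mathbb P\big(\mathbf 1_{K'}(S)\ne\mathbf 1_{K'}(S^i)\big)=2\,\mathbb P(S\in K',\ S^i\notin K')\le4\beta_i.$$
The set $K(Z_i)$ takes one of two fixed values, so the $i$-th conditional probability is at most $8\beta_i$. Now apply Theorem 3 in dimension $d+1$ and use $\varepsilon_{d+1,M}\le C\varepsilon_{d,M}$. ∎

### C. Proof of Theorem 3

It suffices to prove that every family of $n$ vectors, with its own signed sum, satisfies
$$\min_i\beta_i\le C\varepsilon_{d,n}.\tag{1}$$
Indeed, adding independent summands cannot increase $\beta_i$, since we may condition on them and translate $K$. So we apply (1), delete the index found, and repeat. This gives $\sum_i\beta_i\le C\sum_{n\le M}\varepsilon_{d,n}\le3CM\varepsilon_{d,M}$.

To prove (1), put $\tau=3d/n$. We may assume that $\tau\le1/(256\Lambda)$ and that every $\beta_i>0$, since otherwise (1) is trivial.

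The plan is to express $\beta_i$ as the probability that a convex function of $S$ lies in a unit interval. We then bound separately the contributions of sign flips that raise this function by a large step and by a small step.

**Reduction to a convex function.** Only finitely many events occur in the definition of $\beta_i$, so some convex $K$ attains the supremum. Let $A_i$ be the set of values $x$ of $S$ with $x\in K$ and $x+2v_i\notin K$.

For $x\in A_i$, strict separation gives an affine function $\ell_x$ that is negative on $\operatorname{conv}A_i$ and positive at $x+2v_i$. Scale it so that its gradient $\theta$ satisfies
$$2\langle\theta,v_i\rangle=1.\tag{2}$$
Then $\ell_x(x)>-1$. Hence $\Phi_i=\max_{x\in A_i}\ell_x$ takes values in $(-1,0)$ on $A_i$.

Append $\lceil1/\tau\rceil$ copies of $\eta e_k$ for each coordinate vector $e_k$ of $\mathbb R^d$, with new independent signs. There are now $N\le2n$ vectors, so $N\tau\le6d$. From here on, $S$ denotes the sum of all $N$ signed vectors. For sufficiently small $\eta>0$, continuity gives
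$$\beta_i\le\mathbb P(-1<\Phi_i(S)<0)\qquad\text{for every } i\le n.\tag{3}$$

For weights $\omega_j\ge0$, the *leverage* of index $j$ is $\omega_jv_j^\top(\sum_k\omega_kv_kv_k^\top)^{-1}v_j$. When the matrix is invertible, the leverages sum to $d$.

**Lemma 1 (Simultaneous reweighting).** There are $b_1,\dots,b_N\in[0,1]$ such that all leverages are at most $\tau$, both for the weights $(b_j)$ and for the weights $(b_j^2)$. Moreover, $b_j=1$ for all appended indices and for at least one original index.

*Proof.* Fix $b_j=1$ on the appended indices. Both matrices are then invertible, so all leverages are continuous in $b$. The feasible set is compact, and it contains the point with all original weights zero. Choose a feasible $b$ that maximizes $\sum_jb_j$.

Increasing $b_j$ cannot increase the leverage of another index. So if $b_j<1$, one of the two leverages of $j$ equals $\tau$. At most $2d/\tau<n$ indices have this property. ∎

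Fix an original index $i$ with $b_i=1$. Write $\Phi=\Phi_i$ and $E=\{-1<\Phi(S)<0\}$. We call the functions $\ell_x$ the *pieces* of $\Phi$.

**Choice of a norm.** Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto
$$\{(b_j\langle\theta,v_j\rangle)_j:\theta\in\mathbb R^d\}.$$
Its diagonal entries are the leverages for the weights $(b_j^2)$. Thus $\sum_k\Pi_{jk}^2=\Pi_{jj}\le\tau$ and $|\Pi_{jk}|\le\tau$.

Fix $\gamma_0\in(0,\tau]$, to be chosen at the end. The matrix $R=(\Pi_{jk}^2/\tau)_{j,k}$ is nonnegative, with row and column sums at most one. Define $\gamma_j>0$ by
$$(\gamma_j^2)_j=\sum_{m\ge0}2^{-m}R^mq,\qquad q_j=\max\{\gamma_0^2,\Pi_{ij}^2\}.$$
This series gives
$$\max\{\gamma_0,|\Pi_{ij}|\}\le\gamma_j\le\sqrt2\,\tau,\qquad \sum_k\Pi_{jk}^2\gamma_k^2\le2\tau\gamma_j^2,\qquad \sum_j\gamma_j^2\le2(N\gamma_0^2+\tau).\tag{4}$$
Set
$$\omega_j=\gamma_jb_j,\qquad \|\theta\|^2=\sum_j\omega_j\langle\theta,v_j\rangle^2.$$
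By Lemma 1 and (4), all leverages for the weights $(\omega_j)$ are at most $\tau'=2\tau^2/\gamma_0$. With $T(z)=z|z|$, define
$$Y(\sigma)=\sup_{\|\theta\|\le1}\sum_j\sigma_j\omega_jT(\langle\theta,v_j\rangle)\ \ge0.$$

**Lemma 2 (Balance of signs).** $\mathbb EY\le C\Lambda^{3/2}\sqrt{\tau'}$.

*Proof.* We use two standard facts [20]. Let $\nu$ be a norm on $\mathbb R^d$, and let $\mathcal N(r)$ be the number of $\nu$-balls of radius $r$ needed to cover the Euclidean unit ball.

- *Dudley's inequality.* If $|f(x)-f(x')|\le\kappa\,\nu(x-x')$ on that ball, where $f$ takes values in $\mathbb R^N$, then $\mathbb E\sup_{|x|\le1}\langle\sigma,f(x)\rangle\le C\kappa\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$.
- *The dual Sudakov inequality.* For a standard Gaussian vector $G$, we have $\log\mathcal N(r)\le C(\mathbb E\nu(G))^2/r^2$.

Let $\tau_j\le\tau'$ be the leverages, and discard indices with $\tau_j=0$. A linear change of variables gives unit vectors $y_j$ with
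$$\sum_j\tau_j\langle x,y_j\rangle^2=|x|^2,\qquad Y=\sup_{|x|\le1}\langle\sigma,f(x)\rangle,\qquad f_j(x)=\tau_jT(\langle x,y_j\rangle).$$
Let $\mu$ be the probability measure with mass $\tau_j/d$ at $y_j$, and let $\nu(x)=\|\langle x,\cdot\rangle\|_{L_{2\Lambda}(\mu)}$.

For $x,x'$ in the unit ball, the function $H(y)=(|\langle x,y\rangle|+|\langle x',y\rangle|)^2$ satisfies $H\le4$ and $\int H\,d\mu\le4/d$. Also $|T(z)-T(z')|\le|z-z'|(|z|+|z'|)$. Hölder's inequality with exponent $\Lambda$ gives
$$|f(x)-f(x')|^2\le\tau'd\int\langle x-x',y\rangle^2H(y)\,d\mu(y)\le4\tau'd^{1/\Lambda}\nu(x-x')^2\le4e\tau'\nu(x-x')^2.$$

We have $\nu\le|\cdot|$ and $\mathbb E\nu(G)\le\sqrt{2\Lambda}$. So $\mathcal N(r)=1$ for $r\ge1$. For $r<1$, the volume bound and the dual Sudakov inequality give
$$\log\mathcal N(r)\le\min\{d\log(3/r),\ C\Lambda/r^2\}.$$
Splitting Dudley's integral at $r=d^{-1/2}$ bounds it by $C\Lambda^{3/2}$. ∎

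**Large and small steps.** Let $\sigma^j$ be $\sigma$ with sign $j$ reversed, and let $S^j$ be the corresponding sum. For a piece with gradient $\theta$, put $t_j=\langle\theta,v_j\rangle$. Reversing sign $j$ changes the value of this piece by $\xi_j=-2\sigma_jt_j$.

For each $\sigma\in E$, select a piece attaining $\Phi(S)$. For that piece define
$$p_j=\frac{\omega_jt_j^2}{\|\theta\|^2},\qquad Q_{\rm large}=\sum_{j:\ \xi_j\ge2}p_j,\qquad Q_{\rm small}=\sum_{j:\ 0<\xi_j<2}p_j.$$
Set both sums to zero outside $E$. On $E$ we have $\sum_jp_j=1$, so $Q_{\rm large}+Q_{\rm small}\ge(1-Y)/2$. Consequently,
$$\mathbb P(E)\le\mathbb EY+2\,\mathbb EQ_{\rm large}+2\,\mathbb EQ_{\rm small}.\tag{5}$$

**Lemma 3 (Large steps).** $\mathbb EQ_{\rm large}\le8\,\mathbb EY$.

*Proof.* Consider the convex function $\phi=\max\{0,\max_\ell\ell/\|\theta_\ell\|\}$, where $\ell$ ranges over the pieces and $\theta_\ell$ is its gradient. Choose a subgradient $g(\sigma)$ of $\phi$ at $S$ with $\|g\|\le1$, taking $g=0$ whenever $\phi(S)=0$. Put $g_j=\langle g,v_j\rangle$.

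Monotonicity of subgradients gives $\sigma_j(g_j(\sigma)-g_j(\sigma^j))\ge0$. Since $T$ is increasing, pairing $\sigma$ with $\sigma^j$ yields
$$\mathbb EY\ge\sum_j\omega_j\mathbb E[\sigma_jT(g_j(\sigma))]=\frac12\sum_j\omega_j\mathbb E\big|T(g_j(\sigma))-T(g_j(\sigma^j))\big|.\tag{6}$$

Suppose that $\sigma\in E$ and $\xi_j\ge2$. Then $\phi(S)=0$ and $g(\sigma)=0$. The subgradient inequality at $S^j$ gives
$$2|g_j(\sigma^j)|\ge\phi(S^j)\ge\frac{2|t_j|-1}{\|\theta\|}\ge\frac{|t_j|}{\|\theta\|}.$$
Thus $\omega_j|T(g_j(\sigma^j))|\ge p_j/4$. Substituting this into (6) proves the lemma. ∎

**Lemma 4 (Small steps).** $\mathbb EQ_{\rm small}\le C(\gamma_0\sqrt d+\sqrt\tau)$.

*Proof.* We construct a jump operator that raises every piece at unit speed and almost preserves the uniform measure on signs.

*Step 1: the operator.* Let $\Gamma=\operatorname{diag}(\gamma_j)$. Define
$$r_j(\sigma)=b_j\sigma_j\big[4((I-\Pi)\Gamma\sigma)_j-\Pi_{ij}\big],\qquad \mathcal L\psi(\sigma)=\sum_jr_j(\sigma)\big(\psi(\sigma^j)-\psi(\sigma)\big).$$
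For any piece, the vector $(b_jt_j)_j$ is fixed by $\Pi$. Together with (2) and $b_i=1$, this gives the exact drift
$$\sum_jr_j\xi_j=2b_it_i=1.\tag{7}$$

Let $\mathcal G$ be the event that $|(\Pi\Gamma\sigma)_j|\le\gamma_j/4$ for all $j$. On $\mathcal G$, the bound $|\Pi_{ij}|\le\gamma_j$ gives
$$2\omega_j\le r_j\le6\omega_j,\qquad\text{and hence}\qquad\sum_jr_j\xi_j^2\le24\|\theta\|^2.\tag{8}$$
By Hoeffding's inequality and (4), $\mathbb P(\mathcal G^c)\le2Ne^{-1/(64\tau)}$. The assumption on $\tau$ implies $e^{-1/(128\tau)}\le d^{-2}$. Therefore
$$d\,\mathbb P(\mathcal G^c)\le12\tau^{-1}e^{-1/(128\tau)}\le C\tau.\tag{9}$$

*Step 2: approximate invariance.* Let $0\le\psi\le1$. Substituting $\sigma^j$ for $\sigma$ shows that $\mathbb E\mathcal L\psi=\mathbb E[\psi D]$, where
$$D=\sum_j\big(r_j(\sigma^j)-r_j(\sigma)\big)=8\sum_{j\ne k}b_j\Pi_{jk}\gamma_k\sigma_j\sigma_k+2\sum_jb_j\Pi_{ij}\sigma_j.$$
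By orthogonality and (4),
$$\mathbb ED^2\le128\sum_k\Pi_{kk}\gamma_k^2+4\tau\le C(d\gamma_0^2+\tau).$$
For every $\sigma$, the Cauchy–Schwarz inequality and (4) also give
$$|\mathcal L\psi|\le\sum_j|r_j|\le5\Big(N\sum_j\gamma_j^2\Big)^{1/2}\le8N\tau\le48d.$$
Combining these estimates with (9),
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal L\psi]\le C(\gamma_0\sqrt d+\sqrt\tau).\tag{10}$$

*Step 3: test functions.* Let $h(z)=z_+/(1+z_+)$. For $z>0$ and every real $\zeta$,
$$h(z+\zeta)-h(z)\ge h'(z)(\zeta-\zeta^2).\tag{11}$$
If $\zeta\ge-z$, the left side equals $h'(z)\big(\zeta-\zeta^2/(1+z+\zeta)\big)$, so (11) holds. As $\zeta$ decreases below $-z$, the left side stays constant and the right side decreases.

For each piece $\ell$ and each $y\in[-2,2]$, put
$$\lambda_\ell=\max\{6,48\|\theta_\ell\|^2\},\qquad \psi_y(\sigma)=\max_\ell h\Big(\frac{\ell(S)-y}{\lambda_\ell}\Big).$$
Let $\sigma\in\mathcal G$, so that all $r_j\ge0$. If $\psi_y(\sigma)=0$, then $\mathcal L\psi_y(\sigma)\ge0$. Otherwise let $\ell$ attain the maximum, with argument $z>0$. Use this same piece to bound each $\psi_y(\sigma^j)$ from below. By (7), (8) and (11),
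$$\mathcal L\psi_y(\sigma)\ge h'(z)\Big(\frac1{\lambda_\ell}-\frac{24\|\theta_\ell\|^2}{\lambda_\ell^2}\Big)\ge\frac{h'(z)}{2\lambda_\ell}.\tag{12}$$
In particular, $\mathcal L\psi_y\ge0$ throughout $\mathcal G$.

*Step 4: the gain on $E$.* We claim that
$$\int_{-2}^2\mathcal L\psi_y(\sigma)\,dy\ge Q_{\rm small}/17\qquad\text{on }\mathcal G.\tag{13}$$
Outside $E$ this follows from Step 3. On $E$, let $\ell$ be the selected piece and put $s=\Phi(S)\in(-1,0)$.

Suppose first that $\lambda_\ell=6$. For $y\in[s-1,s)$, this piece has the largest numerator and the smallest denominator. It therefore attains $\psi_y$, with $z\le1/6$. By (12), $\mathcal L\psi_y\ge3/49>1/17$ on an interval of length one. Since $Q_{\rm small}\le1$, this gives (13).

Suppose instead that $\lambda_\ell=48\|\theta\|^2>6$. For $y\ge s$ we have $\psi_y(\sigma)=0$, so every term of $\mathcal L\psi_y(\sigma)$ is nonnegative. An index with $0<\xi_j<2$ contributes to the integral at least
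$$r_j\int_0^{\xi_j}h(z/\lambda_\ell)\,dz\ge2\omega_j\cdot\frac{3\xi_j^2}{8\lambda_\ell}=\frac{p_j}{16}.$$
Here we used $h(x)\ge3x/4$ for $0\le x\le1/3$. Summing over these indices proves (13).

Take expectations in (13) and apply (10) to each $\psi_y$. By (9), the event $\mathcal G^c$ contributes at most $C\tau$ to $\mathbb EQ_{\rm small}$. ∎

**Completion of the proof.** Combining (3), (5) and Lemmas 2–4 gives
$$\beta_i\le C\Big(\Lambda^{3/2}\frac{\tau}{\sqrt{\gamma_0}}+\gamma_0\sqrt d+\sqrt\tau\Big).$$
Choose $\gamma_0=\min\{\tau,(\tau^2/d)^{1/3}\}$. The right side is then at most $C\Lambda^{3/2}(\sqrt\tau+\tau^{2/3}d^{1/6})$. Since $\tau=3d/n$, this proves (1). ∎

### D. Proof of Theorem 4

*Part 1.* This is the usual linear membership test [10], [11]. Let the local models $u_i$ be standard Gaussian vectors, and let client $i$ accept $\{w:\langle w,u_i\rangle\ge0\}$. A non-participant accepts with probability $1/2$.

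A participant accepts with probability $\mathbb P(G\le|u_1|/\sqrt{M-1})$, where $G$ is an independent standard normal variable. The Paley–Zygmund inequality gives $\mathbb P(|u_1|^2\ge d/2)\ge1/12$. So this acceptance probability is at least $1/2+c\min\{1,\sqrt{d/M}\}$.

*Part 2.* Give each client a uniform type $k\in\{1,\dots,M^2\}$ and the local model $(M+1)^k$. The base-$(M+1)$ digits of $M\hat w$ count the participants of each type. Let type $k$ accept the finite set $A_k$ of possible averages in which type $k$ occurs. Every participant accepts. A non-participant accepts only if its type occurs among the participants, which has probability at most $1/M$.

*Part 3.* Use the same types, with local models $((M+1)^k,2)$. Projection onto the unit disc maps the line $\mathbb R\times\{2\}$ injectively into the unit circle. Let type $k$ accept the convex hull of the image of $A_k\times\{2\}$. A point of the circle lies in this hull only if it belongs to that image. Acceptance is therefore exactly as in Part 2. ∎
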